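# A Short Proof of the Consistency of Matching Quantiles Estimation

Claude

*Autonomous unpublished manuscript*

Matching quantiles estimation (MQE) chooses a linear combination of $p$ random variables whose distribution is close to a target distribution. The main theorem of Sgouropoulos, Yao, and Yastremiz (2015) states that the minimized criterion converges in probability to its population minimum, and that the estimator approaches the set of population minimizers. It assumes fixed $p$, random samples from distributions with densities, bounded covariates, and Kiefer's condition. We give a short proof under the same assumptions, for any fixed range of quantile levels and any fixed LASSO penalty, including none. The proof follows the sample quantiles along a convergent sequence of coefficient vectors, and then applies bounded convergence and Fatou's lemma. It uses no Bahadur–Kiefer bound, exponential inequality, or covering argument. It gives almost sure convergence, and it shows that the estimator stays bounded, a step that the original proof only asserts.

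KEY WORDS: Fatou's lemma; LASSO; Minimum distance estimation; Sample quantile; Strong consistency.

## 1. INTRODUCTION

A bank that backtests its counterparty credit risk may replace a very large portfolio by a small one with a similar distribution. For this purpose Sgouropoulos, Yao, and Yastremiz (2015), hereafter SYY, introduced matching quantiles estimation (MQE). The method minimizes the mean squared difference between the sample quantiles of a target $Y$ and those of a linear combination $\boldsymbol\beta'\mathbf X$. The matching may be confined to a range of levels, and a LASSO penalty may be added. The criterion need not be convex, and its minimizer need not be unique. The statistical justification of the method is Theorem 2 of SYY, which asserts consistency under their Condition B (restated in Section 3).

SYY prove this theorem through uniform convergence of the criterion. They treat a fixed $\boldsymbol\beta$ by the Bahadur–Kiefer bounds (Kiefer 1970), the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), and a Riemann sum approximation. They then prove a perturbation bound for order statistics by induction, and use it in a covering argument on a compact set.

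We show that all these steps can be omitted. The sample criterion is exactly an integral of sample quantile functions. Outside a single null event, those functions converge almost everywhere along *every* convergent sequence of coefficient vectors. We use this fact twice. Applied to the directions $\boldsymbol\beta_n/\|\boldsymbol\beta_n\|$, it prevents the estimator from escaping to infinity. Applied to a convergent subsequence of the estimators, it shows that the limit is a population minimizer. No result of SYY is used.

The ingredients are classical. Almost sure weak convergence of empirical distributions is treated in general by Varadarajan (1958), and the passage from weak convergence to quantiles is Lemma 21.2 of van der Vaart (1998). We prove both in the form needed. Taking limits along moving arguments, and normalizing an unbounded sequence, are standard devices of variational analysis (Rockafellar and Wets 1998, chaps. 3 and 7). Our contribution is the short proof that they give when combined.

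The closest earlier argument known to us is that of Bernton et al. (2019), who extend the work of Bassetti, Bodini, and Regazzini (2006) on minimum Wasserstein distance estimation. They obtain almost sure consistency for a set of minimizers from the theory of epi-convergence. However, their criterion has neither a restricted range of levels nor a penalty, and they assume that a level set of the population criterion is bounded. Among related methods, Qin and Wu (2020) extend MQE to other loss functions; we have not examined their proofs. Peng, Li, and Uryasev (2023) combine quantile functions instead of random variables, which makes the problem convex. Zhang et al. (2026) bound the error of a conditional matching method that uses a different loss and a compact parameter set.

Section 2 defines the estimator and shows why its boundedness needs an argument. Section 3 states the theorem and an extension. Appendix I contains the whole proof of the theorem, and Appendix II gives the changes needed for the extension.

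## 2. METHODOLOGY

For a random variable $\xi$ with distribution function $F_\xi$, put $Q_\xi(\alpha)=\inf\{x:F_\xi(x)\ge\alpha\}$ for $0<\alpha<1$. This function is finite and nondecreasing, and

$$Q_\xi(\alpha)\le x\quad\Longleftrightarrow\quad \alpha\le F_\xi(x). \tag{2.1}$$

In particular, $Q_\xi(U)$ has the same distribution as $\xi$ when $U$ is uniform on $(0,1)$.

Let $Y$ be a random variable and $\mathbf X$ a random vector in $\mathbb R^p$. Fix $p$, levels $0\le\alpha_1<\alpha_2\le1$, and $\lambda\ge0$. The population criterion is

$$S(\boldsymbol\beta)=\int_{\alpha_1}^{\alpha_2}\{Q_Y(\alpha)-Q_{\boldsymbol\beta'\mathbf X}(\alpha)\}^2\,d\alpha+\lambda\|\boldsymbol\beta\|_1, \tag{2.2}$$

where $\|\cdot\|_1$ is the $L_1$ norm. Write $\mathcal B_0$ for the set of its minimizers over $\mathbb R^p$. Write $\|\cdot\|$ for the Euclidean norm and $d(\boldsymbol\beta,\mathcal B_0)=\inf_{\mathbf b\in\mathcal B_0}\|\boldsymbol\beta-\mathbf b\|$.

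Given observations $Y_1,\dots,Y_n$ and $\mathbf X_1,\dots,\mathbf X_n$, let $n_i$ be the integer part of $n\alpha_i$. The MQE $\widehat{\boldsymbol\beta}_n$ is any minimizer over $\mathbb R^p$ of

$$S_n(\boldsymbol\beta)=\frac1n\sum_{j=n_1+1}^{n_2}\{Y_{(j)}-(\boldsymbol\beta'\mathbf X)_{(j)}\}^2+\lambda\|\boldsymbol\beta\|_1, \tag{2.3}$$

where the subscript $(j)$ marks the $j$th smallest value in a sample.

Let $Q_{n,Y}$ and $Q_{n,\boldsymbol\beta'\mathbf X}$ be the quantile functions of the empirical distributions of $\{Y_j\}$ and $\{\boldsymbol\beta'\mathbf X_j\}$. On the interval $((j-1)/n,\,j/n)$ they equal $Y_{(j)}$ and $(\boldsymbol\beta'\mathbf X)_{(j)}$. Therefore, with $I_n=(n_1/n,\,n_2/n)$,

$$S_n(\boldsymbol\beta)=\int_{I_n}\{Q_{n,Y}(\alpha)-Q_{n,\boldsymbol\beta'\mathbf X}(\alpha)\}^2\,d\alpha+\lambda\|\boldsymbol\beta\|_1. \tag{2.4}$$

SYY infer from the boundedness of the data that some compact set contains the MQE with probability 1. This inference fails as stated.

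*Example 1.* Take $p=1$, $\lambda=0$, $(\alpha_1,\alpha_2)=(1/4,3/4)$, and random samples of size $n\ge2$ from $X\sim U[0,1]$ and $Y\sim U[1,2]$. Put $b=1/\max_jX_j$. If $\beta<b$, then $(\beta X)_{(j)}<(bX)_{(j)}\le1\le Y_{(j)}$ for every $j$, so $S_n(\beta)>S_n(b)$. Thus $\widehat\beta_n\ge b$, and $P(\widehat\beta_n\ge L)\ge L^{-n}>0$ for every $L\ge1$.

We shall prove instead that the sequence $\{\widehat{\boldsymbol\beta}_n\}$ is almost surely bounded, with a bound that may depend on the outcome.

*Remark 1.*

(i) The definition of the MQE presupposes that (2.3) has a minimizer, and it always does. Fixing the order of the $\boldsymbol\beta'\mathbf X_j$ and the signs of the coordinates of $\boldsymbol\beta$ covers $\mathbb R^p$ by finitely many closed polyhedra. On each of them $S_n$ is a nonnegative polynomial of degree at most two. Such a polynomial attains its infimum on a nonempty closed polyhedron (Frank and Wolfe 1956).

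(ii) Our argument applies to every choice of minimizers. The choice needs to be measurable only in order to speak of convergence in probability.

## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATION

The following assumptions are those of SYY. We write $f_\xi$ for the density of $\xi$.

*Condition B.*

(i) The $Y_j$ are independent copies of $Y$, and the $\mathbf X_j$ are independent copies of $\mathbf X$. Each of $Y$ and $\mathbf X$ has a density.

(ii) (Kiefer's condition.) For each $\boldsymbol\beta\ne\mathbf 0$,

$$\sup_{\alpha_1\le\alpha\le\alpha_2}|f'_{\boldsymbol\beta'\mathbf X}(Q_{\boldsymbol\beta'\mathbf X}(\alpha))|<\infty,\qquad \inf_{\alpha_1\le\alpha\le\alpha_2}f_{\boldsymbol\beta'\mathbf X}(Q_{\boldsymbol\beta'\mathbf X}(\alpha))>0, \tag{3.1}$$

and likewise

$$\sup_{\alpha_1\le\alpha\le\alpha_2}|f'_Y(Q_Y(\alpha))|<\infty,\qquad \inf_{\alpha_1\le\alpha\le\alpha_2}f_Y(Q_Y(\alpha))>0. \tag{3.2}$$

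(iii) There is a constant $M$ with $\|\mathbf X\|\le M$ almost surely.

*Remark 2.*

(i) Nothing is assumed about the dependence between the two samples, so they may be paired or unpaired.

(ii) We never use (3.1). We use (3.2) only to see that $Y$ is bounded below when $\alpha_1=0$, and bounded above when $\alpha_2=1$. Only levels strictly between $\alpha_1$ and $\alpha_2$ enter that deduction, so the convention for quantiles at levels 0 and 1 does not matter.

**Theorem 1.** *Suppose that Condition B holds, with $p$, $0\le\alpha_1<\alpha_2\le1$, and $\lambda\ge0$ fixed. Then $\mathcal B_0$ is nonempty and, for $\boldsymbol\beta_0\in\mathcal B_0$,*

$$S_n(\widehat{\boldsymbol\beta}_n)\to S(\boldsymbol\beta_0)\qquad\text{and}\qquad d(\widehat{\boldsymbol\beta}_n,\mathcal B_0)\to0$$

*almost surely, and hence in probability, as $n\to\infty$.*

The two convergences in probability are Theorem 2 of SYY. The proof is in Appendix I. Since it uses little of Condition B, it also gives the following extension.

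**Proposition 1.** *The conclusions of Theorem 1 hold when Condition B is replaced by these three assumptions.*

*(a) Each of $\{Y_j\}$ and $\{\mathbf X_j\}$ is strictly stationary and ergodic, with the marginal distribution of $Y$ and $\mathbf X$, respectively.*

*(b) $P(\mathbf u'\mathbf X=0)=0$ for every $\mathbf u\ne\mathbf 0$.*

*(c) Either $0<\alpha_1<\alpha_2<1$, or $EY^2+E\|\mathbf X\|^2<\infty$.*

*Remark 3.*

(i) Proposition 1 covers the Gaussian models in Examples 1 and 2 of SYY, which violate Condition B(iii).

(ii) Another route to Theorem 1 would control $S_n-S$ on compact sets by the Mallows distances between the empirical and true distributions (Bickel and Freedman 1981, sec. 8). That route needs the optimality of the monotone coupling and the convergence of empirical distributions in the Mallows metric, neither of which is used in Appendix I. It would also leave the boundedness of the estimator to be proved.

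(iii) Like the theorem of SYY, these results concern global minimizers of (2.3), and they give no rate of convergence.

## APPENDIX I: PROOF OF THEOREM 1

Below, "a.e." refers to Lebesgue measure on $(0,1)$. The first lemma is the textbook fact cited in Section 1.

**Lemma A.1.** *If $W_n\to W$ in distribution, then $Q_{W_n}\to Q_W$ a.e.*

*Proof.* The monotone function $Q_W$ is continuous outside a countable set. Let $\alpha$ be a continuity point, and take continuity points $x,y$ of $F_W$ with $x<Q_W(\alpha)<y$. Since $Q_W<y$ also slightly to the right of $\alpha$, (2.1) gives $F_W(x)<\alpha<F_W(y)$. Hence $F_{W_n}(x)<\alpha<F_{W_n}(y)$ for large $n$, and so $x<Q_{W_n}(\alpha)\le y$. Both $x$ and $y$ can be taken arbitrarily close to $Q_W(\alpha)$. □

**Lemma A.2.** *Under Condition B there is an event $\Omega_0$ of probability 1 on which the following hold for every sequence $\{\boldsymbol\beta_n\}$, with $n$ running through any infinite set of positive integers.*

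*(i) If $\boldsymbol\beta_n\to\boldsymbol\beta$, then $S_n(\boldsymbol\beta_n)\to S(\boldsymbol\beta)<\infty$.*

*(ii) If $\|\boldsymbol\beta_n\|\to\infty$ and $\mathbf u_n=\boldsymbol\beta_n/\|\boldsymbol\beta_n\|$ converges, then $S_n(\boldsymbol\beta_n)\to\infty$.*

*Proof.* By the strong law of large numbers, the empirical distribution functions of $\{Y_j\}$ and $\{\mathbf X_j\}$ converge almost surely to those of $Y$ and $\mathbf X$ at all points with rational coordinates. By monotonicity they then converge at all continuity points of the limits. Let $\Omega_0$ be the event that this happens and that every observation lies in the support of its distribution.

Fix an outcome in $\Omega_0$, so that the data are constants. Let $\mathbf X_n^*$ be drawn uniformly from $\mathbf X_1,\dots,\mathbf X_n$. Then $\mathbf X_n^*\to\mathbf X$ in distribution. Whenever $\mathbf b_n\to\mathbf b$, Slutsky's theorem gives $\mathbf b_n'\mathbf X_n^*\to\mathbf b'\mathbf X$ in distribution. Applying Lemma A.1 to the empirical distributions of $\{Y_j\}$ and to $\mathbf b_n'\mathbf X_n^*$, we obtain

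$$Q_{n,Y}\to Q_Y\ \text{ a.e.},\qquad Q_{n,\mathbf b_n'\mathbf X}\to Q_{\mathbf b'\mathbf X}\ \text{ a.e. whenever }\mathbf b_n\to\mathbf b. \tag{A.1}$$

(i) The endpoints of $I_n$ tend to $\alpha_1$ and $\alpha_2$, and the penalty is continuous. The claim therefore follows from (2.4), (A.1), and bounded convergence, once both sample quantile functions are bounded on $I_n$ uniformly for large $n$. We have $|Q_{n,\boldsymbol\beta_n'\mathbf X}|\le M\|\boldsymbol\beta_n\|$. For a lower bound on $Q_{n,Y}$ there are two cases.

- If $\alpha_1>0$, use (A.1) to choose $a\in(0,\alpha_1)$ with $Q_{n,Y}(a)\to Q_Y(a)$. For large $n$, monotonicity gives $Q_{n,Y}\ge Q_{n,Y}(a)\ge Q_Y(a)-1$ on $I_n$.
- If $\alpha_1=0$, then by (3.2) there is $c>0$ such that $f_Y$ is continuous and at least $c$ at $Q_Y(\alpha)$ for every $\alpha\in(\alpha_1,\alpha_2)$. Hence $0<Q_Y'=1/f_Y(Q_Y)\le1/c$ on this interval, and $Q_Y$ is bounded there. So the support of $Y$ has a lower bound, which also bounds $Q_{n,Y}$.

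The upper bound is obtained in the same way, from the cases $\alpha_2<1$ and $\alpha_2=1$.

(ii) Let $\mathbf u=\lim\mathbf u_n$, a unit vector. The set $\{\alpha:Q_{\mathbf u'\mathbf X}(\alpha)=0\}$ has measure $P(\mathbf u'\mathbf X=0)$, which is 0 because $\mathbf X$ has a density. By (A.1),

$$|Q_{n,\boldsymbol\beta_n'\mathbf X}|=\|\boldsymbol\beta_n\|\,|Q_{n,\mathbf u_n'\mathbf X}|\to\infty\quad\text{a.e.},$$

whereas $Q_{n,Y}$ has a finite limit a.e. Thus the integrand in (2.4), multiplied by the indicator of $I_n$, tends to infinity a.e. on $(\alpha_1,\alpha_2)$. Fatou's lemma gives $S_n(\boldsymbol\beta_n)\to\infty$. □

*Proof of Theorem 1.* Fix an outcome in $\Omega_0$. By Lemma A.2(i),

$$S_n(\widehat{\boldsymbol\beta}_n)\le S_n(\mathbf 0)\to S(\mathbf 0)<\infty.$$

Hence $\{\widehat{\boldsymbol\beta}_n\}$ is bounded. Otherwise, by compactness of the unit sphere, some subsequence would contradict Lemma A.2(ii).

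Every subsequence therefore has a further subsequence along which $\widehat{\boldsymbol\beta}_n$ converges, say to $\boldsymbol\beta^*$. Along it, Lemma A.2(i) gives, for every $\boldsymbol\beta\in\mathbb R^p$,

$$S(\boldsymbol\beta^*)=\lim S_n(\widehat{\boldsymbol\beta}_n)\le\lim S_n(\boldsymbol\beta)=S(\boldsymbol\beta).$$

So $\boldsymbol\beta^*\in\mathcal B_0$. Along this further subsequence, $S_n(\widehat{\boldsymbol\beta}_n)\to\min S$ and $d(\widehat{\boldsymbol\beta}_n,\mathcal B_0)\le\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^*\|\to0$. Since the first subsequence was arbitrary, both limits hold for the whole sequence. □

## APPENDIX II: PROOF OF PROPOSITION 1

It suffices to recover Lemma A.2. Under (a), the ergodic theorem says that sample averages of integrable functions converge almost surely to their expectations. It replaces the strong law in the proof of (A.1). Part (ii) of the lemma uses only (A.1) and (b), so only part (i) remains. Let $\boldsymbol\beta_n\to\boldsymbol\beta$.

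If $0<\alpha_1<\alpha_2<1$, the monotonicity argument that bounded $Q_{n,Y}$ on $I_n$ applies equally to $Q_{n,\boldsymbol\beta_n'\mathbf X}$. Bounded convergence then gives part (i) as before.

Otherwise the second moments are finite. Remove a null set from $\Omega_0$ so that $n^{-1}\sum_jY_j^2\to EY^2$ and $n^{-1}\sum_j\mathbf X_j\mathbf X_j'\to E(\mathbf X\mathbf X')$. For $g_n=Q_{n,\boldsymbol\beta_n'\mathbf X}$ and $g=Q_{\boldsymbol\beta'\mathbf X}$, we then have $g_n\to g$ a.e. and

$$\int_0^1g_n^2=\frac1n\sum_{j=1}^n(\boldsymbol\beta_n'\mathbf X_j)^2\to E\{(\boldsymbol\beta'\mathbf X)^2\}=\int_0^1g^2<\infty.$$

Fatou's lemma, applied to $2g_n^2+2g^2-(g_n-g)^2\ge0$, gives $g_n\to g$ in $L_2(0,1)$; this is the usual Riesz–Scheffé argument. In the same way $Q_{n,Y}\to Q_Y$ in $L_2(0,1)$. Consequently $(Q_{n,Y}-g_n)^2\to(Q_Y-g)^2$ in $L_1(0,1)$. As the endpoints of $I_n$ tend to $\alpha_1$ and $\alpha_2$, part (i) follows from (2.4). □
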